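\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pone}{\texttt{I}}
\newcommand{\ptwo}{\texttt{I\!I}}
\newcommand{\simone}{\sqsubseteq_{\pone}}
\newcommand{\simtwo}{\sqsupseteq_{\ptwo}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\gv}[1]{\llbracket #1\rrbracket}
\newcommand{\oa}{\mathsf{a}}
\newcommand{\ob}{\mathsf{b}}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\od}{\mathsf{d}}

\begin{document}

\title{Finite Chains of Probabilistic Alternating Simulations and Polyhedral Laws\\ Are Incomplete for Game Simulation}
\author{Claude}
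\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Probabilistic alternating simulation (PA-simulation) is strictly stronger than game
simulation, the relation on concurrent games that is induced by the quantitative
$\mu$-calculus. It has two visible limitations. It depends on the player, and, as we show,
the choice operators obey only the lattice laws modulo PA-simulation. We ask whether
removing both limitations yields game simulation. We allow any finite chain of finite
structures in which each step is a PA-simulation for either player, or a rewriting by laws
whose two sides are separated in value by a piecewise linear function. These laws include
all sound laws of choice and chance. The answer is negative: two deterministic structures
with four states agree on every formula of the calculus, yet no chain connects them. If the
simulation steps may be approximate, their undiscounted distances add up to at least $1$,
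the largest possible distance. The proof extends the minimax value to an invariant that
each player can describe alone.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation relation lets us verify a system by comparing it with a simpler one. The
comparison is often made in stages, through a series of intermediate models, and different
stages may use different kinds of simulation. It then matters what the simulations can
prove together, which may be more than any of them proves alone.

In a probabilistic game structure (PGS), two players choose mixed actions simultaneously.
There are two established ways to compare such structures. \emph{Probabilistic alternating
simulation} (PA-simulation), due to Zhang and Pang~\cite{ZP10,ZP12}, matches each mixed
action of a player by one that leaves the opponent no more possibilities. \emph{Game
simulation}, due to de~Alfaro et al.~\cite{dAMRS08}, compares only the values that the
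player can achieve, and it corresponds to the quantitative $\mu$-calculus ($q\mu$).
In~\cite{ZP12} the first relation is put forward as a conservative approximation of the
second.

Some of the loss in this approximation has simple causes. A change that is bad for player
\ptwo\ is good for player \pone, but a PA-simulation for \ptwo, read backwards, need not be
one for \pone~\cite{dAMRS08}. Elementary transformations, such as distributing the choice of
one player over a choice of the other, need not be PA-simulations either. Both defects can
be repaired soundly, by reasoning in stages and admitting these steps as well. In this paper
we ask whether anything else is lost. \emph{Is game simulation generated by the
PA-simulations of the two players, together with the laws of choice and chance?} We obtain
three results.

\begin{itemize}
\item The laws that the two choice operators satisfy modulo PA-simulation are exactly the
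laws of lattices (Theorem~\ref{thm:lattice}). So no nontrivial weakening of distributivity
survives the use of mixed actions.

\item We add the PA-simulation of the other player and all \emph{polyhedral} laws, that is,
laws whose two sides are separated in value by a piecewise linear function. We close these
under transitivity, through arbitrary finite games, and under all game contexts. There is
still a continuum of one-step games that have the same values and are pairwise incomparable
(Theorem~\ref{thm:antichain}).

\item The gap is as wide as it can be. Two deterministic PGSs with four states agree on all
of $q\mu$, but along every finite chain of finite structures between them, the undiscounted
PA-simulation distances add up to at least $1$. This holds even if polyhedral laws are
applied free of charge (Theorem~\ref{thm:distance}).
\end{itemize}

The difficulty in the last two results is that neither the length of a chain nor the size of
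its members is bounded. Moreover, a PA-simulation transfers the mixed actions of one player
only. We therefore need a quantity that can be read off from the abilities of player \pone\
alone, and also from those of player \ptwo\ alone, but that is not determined by the values
of the game. We construct such a quantity and call it the \emph{guarded value}. Informally,
it records which player is responsible for a rare outcome.

\paragraph{Related work.}
PA-simulation combines alternating simulation~\cite{AHKV98} with probabilistic
simulation~\cite{SL95}, and a modal characterisation is given in~\cite{ZP19}. The closest
work to ours is that of de~Alfaro et al.~\cite{dAMRS08}. They define the \emph{a priori}
metric, whose kernel is game simulation, and compare it with the \emph{a posteriori} metrics,
which are the quantitative forms of PA-simulation. They prove that the two kinds differ and
that only the first is invariant under exchanging the players. Algorithms for the a priori
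metric are studied in~\cite{CdAMR10}. The separation in~\cite{dAMRS08} concerns a single
simulation step. We know of no published result that rules out longer chains.

For deterministic strategies, the algebra of game operations has been axiomatised by
Goranko~\cite{Gor03} and Venema~\cite{Ven03}, and its choice operators form a distributive
lattice. Van Benthem et al.~\cite{BBE17} study a finer non-probabilistic equivalence for
which distributivity fails. We derive Theorem~\ref{thm:lattice} from an embedding theorem of
Wehrung and Semenova~\cite{WS04}. The guarded value generalises the formula of
Mills~\cite{Mil56} for the directional derivative of the value of a matrix game, and the
proof of Lemma~\ref{lem:one-sided} adapts the perturbation argument behind that formula. The
new point is to constrain the two players by different valuations.

\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} recalls the relations and distances that we compare. In
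Sect.~\ref{sec:laws} we determine the laws of PA-simulation and define chains.
Sect.~\ref{sec:invariant} develops the guarded value, and Sect.~\ref{sec:incomplete} uses it
to prove incompleteness. Sect.~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $\dist(O)$ for the set of probability distributions on a finite set $O$. A
\emph{game over $O$} is a function $u:A\times B\rightarrow\dist(O)$, where $A$ and $B$ are
finite nonempty sets of actions for players \pone\ and \ptwo. We display it as a matrix whose
rows belong to \pone. It is \emph{deterministic} if every entry is a point distribution. An
\emph{outcome} $o\in O$ is identified with the $1\times1$ game that yields $o$. We extend $u$
bilinearly to \emph{mixed actions} $\pi\in\dist(A)$ and $\sigma\in\dist(B)$, and write $u(\pi)$
for the convex set $\set{u(\pi,\sigma)\mid\sigma\in\dist(B)}$.

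A \emph{valuation} is a vector $k\in\Real^O$, and valuations are ordered pointwise. Let
$u_k(\pi,\sigma)$ be the expectation of $k$ under $u(\pi,\sigma)$. The guarantees of the two
players are $\underline{u}_k(\pi)=\min_\sigma u_k(\pi,\sigma)$ and
$\overline{u}_k(\sigma)=\max_\pi u_k(\pi,\sigma)$. By the minimax theorem we can define
\[\val(u,k)=\max_\pi\underline{u}_k(\pi)=\min_\sigma\overline{u}_k(\sigma).\]
Mixed actions that attain these extrema are \emph{optimal for $k$}.

\begin{definition}
A probabilistic game structure $\G=\word{S,\Lab,\delta}$ consists of a finite set $S$ of
states and, for each $s\in S$, a set $\Lab(s)$ of propositions and a game $\delta(s)$
over~$S$.\footnote{We omit the initial state and let the action sets depend on the state.
Duplicating actions gives the format of~\cite{ZP12} and affects none of the notions below.}
\end{definition}

A \emph{weight function} for $\Delta\in\dist(S)$ and $\Theta\in\dist(S')$ is a distribution on
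$S\times S'$ with marginals $\Delta$ and $\Theta$. For $\R\subseteq S\times S'$ we write
$\Delta\,\overline{\R}\,\Theta$ if some weight function has its support in $\R$.

\begin{definition}[\cite{ZP10,ZP12}]
A \emph{PA-\pone-simulation} from $\word{S,\Lab,\delta}$ to $\word{S',\Lab',\delta'}$ is a
relation $\R\subseteq S\times S'$ such that $s\,\R\,t$ implies $\Lab(s)=\Lab'(t)$ and
\[\forall\pi\,\exists\pi'\,\forall\sigma'\,\exists\sigma:\quad
\delta(s)(\pi,\sigma)\ \overline{\R}\ \delta'(t)(\pi',\sigma').\]
A \emph{PA-\ptwo-simulation} is defined by exchanging the players.
\end{definition}

For two games over the same set of outcomes we use the one-step forms of these relations,
both oriented so that the right-hand side is better for player \pone:
\begin{align*}
u\simone v&\quad\text{iff}\quad\forall\pi\,\exists\pi'\,\forall\sigma'\,\exists\sigma:\ u(\pi,\sigma)=v(\pi',\sigma'),\\
u\simtwo v&\quad\text{iff}\quad\forall\sigma'\,\exists\sigma\,\forall\pi\,\exists\pi':\ u(\pi,\sigma)=v(\pi',\sigma').
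\end{align*}
Thus $u\simone v$ holds iff every set $u(\pi)$ contains a set $v(\pi')$.

\subsection*{Game Simulation and Distances}

The following notions are from~\cite{dAMRS08}, and all of them are undiscounted. For
$d:S\times S'\rightarrow[0,1]$, let $\overline{d}(\Delta,\Theta)$ be the least expectation of
$d$ under a weight function for $\Delta$ and $\Theta$. The \emph{a posteriori distances}
$d_\pone$ and $d_\ptwo$ are the least functions that equal $1$ on pairs of states with
different labels, and on all other pairs satisfy
\begin{align}
d_\pone(s,t)&=\max_{\pi}\min_{\pi'}\max_{\sigma'}\min_{\sigma}\
\overline{d_\pone}\big(\delta(s)(\pi,\sigma),\delta'(t)(\pi',\sigma')\big),\label{eq:done}\\
d_\ptwo(s,t)&=\max_{\sigma'}\min_{\sigma}\max_{\pi}\min_{\pi'}\
\overline{d_\ptwo}\big(\delta(s)(\pi,\sigma),\delta'(t)(\pi',\sigma')\big).\label{eq:dtwo}
\end{align}
The extrema exist by continuity. We have $d_\pone(s,t)=0$ if a PA-\pone-simulation relates $s$
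to $t$, and $d_\ptwo(s,t)=0$ if a PA-\ptwo-simulation relates $t$ to $s$.

The \emph{a priori distance} $d_g$ is defined on the disjoint union of the structures
concerned. It is the least directed metric $d$ that equals $1$ on pairs with different
labels, and on all other pairs satisfies
\begin{equation}\label{eq:prior}
d(s,t)=\sup_k\big(\val(\delta(s),k)-\val(\delta(t),k)\big).
\end{equation}
Here $k$ ranges over the $[0,1]$-valued valuations with $k(s')-k(t')\leq d(s',t')$ for all
states $s',t'$. \emph{Game simulation} is the relation $d_g(s,t)=0$. Two states are \emph{game
bisimilar} if the least symmetric solution vanishes on them. It is shown in~\cite{dAMRS08}
that $d_g\leq d_\pone$ and $d_g\leq d_\ptwo$, and that two states are game bisimilar iff every
formula of $q\mu$ has the same value at both.

\section{The Laws of PA-Simulation}
\label{sec:laws}

Every game can be used as an operator: its outcome selects the game to be played next.

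\begin{definition}
Let $M:A\times B\rightarrow\dist(\set{1,\dots,n})$ and $u_i:A_i\times B_i\rightarrow\dist(O)$ be
games. The game $M[u_1,\dots,u_n]$ over $O$ has action sets $A\times\prod_iA_i$ and
$B\times\prod_iB_i$. Its entry at $(a,a_1,\dots,a_n)$ and $(b,b_1,\dots,b_n)$ is
$\sum_iM(a,b)(i)\cdot u_i(a_i,b_i)$.
\end{definition}

Either player may play optimally in all components independently. Hence
\begin{equation}\label{eq:val-comp}
\val(M[u_1,\dots,u_n],k)=\val\big(M,(\val(u_i,k))_i\big).
\end{equation}
The matrix $\binom{1}{2}$ gives the \emph{choice of player \pone}, written $u\vee v$, and the
matrix $(1\ \,2)$ gives the \emph{choice of player \ptwo}, written $u\wedge v$. The $1\times1$
game that yields $1$ with probability $p$, and $2$ otherwise, gives the \emph{chance} operator
$u\oplus_pv$. On values these act as maximum, minimum and weighted average.

A \emph{term} $\theta$ is built from variables $x_1,\dots,x_n$ by operators $M[\cdots]$. We
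write $\theta(\mathbf{u})$ for the game obtained by substituting games
$\mathbf{u}=(u_1,\dots,u_n)$ for the variables. Substituting the outcome $i$ for each $x_i$
gives a game over $\set{1,\dots,n}$, which we denote by $M_\theta$.

\begin{lemma}\label{lem:lattice}
The games $u\vee v$ and $u\wedge v$ are a least upper bound and a greatest lower bound of $u$
and $v$ with respect to $\simone$.
\end{lemma}
\begin{proof}
As $\pi$ varies, the sets $(u\vee v)(\pi)$ and $(u\wedge v)(\pi)$ range over the sets
\begin{equation}\label{eq:sets}
\lambda\,u(\pi_1)+(1-\lambda)\,v(\pi_2)\qquad\text{and}\qquad\conv\big(u(\pi_1)\cup v(\pi_2)\big)
\end{equation}
respectively, where $\lambda\in[0,1]$. So $u\vee v$ is an upper bound and $u\wedge v$ is a lower
bound. The first is least because every game $w$ satisfies
$w(\lambda\pi_1'+(1-\lambda)\pi_2')\subseteq\lambda\,w(\pi_1')+(1-\lambda)\,w(\pi_2')$. The second
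is greatest because every set $w(\pi)$ is convex. \qed
\end{proof}

To show that the choice operators satisfy nothing more, we use the following result.

\begin{proposition}[\cite{WS04}]\label{prop:ws}
Every lattice embeds into the lattice of convex subsets of some real vector space, where meet
is intersection and join is the convex hull of the union.
\end{proposition}

\begin{theorem}\label{thm:lattice}
Let $\theta$ and $\theta'$ be terms built with $\vee$ and $\wedge$. Then
$\theta(\mathbf{u})\simone\theta'(\mathbf{u})$ holds for all finite sets $O$ and all games
$\mathbf{u}$ over $O$ iff $\theta\leq\theta'$ holds in every lattice.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:lattice}. For the other, let $\core(u)$ be the convex set of
all $\Delta$ such that $u(\pi)=\set{\Delta}$ for some $\pi$. Then $u\simone v$ implies
$\core(u)\subseteq\core(v)$. By~(\ref{eq:sets}),
\[\core(u\vee v)=\conv(\core(u)\cup\core(v)),\qquad\core(u\wedge v)=\core(u)\cap\core(v).\]

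Suppose that $\theta\leq\theta'$ fails in some lattice. Proposition~\ref{prop:ws} gives convex
sets $\mathbf{K}=(K_1,\dots,K_n)$ and a point $z\in\theta(\mathbf{K})\setminus\theta'(\mathbf{K})$.
By induction on $\theta$, the membership $z\in\theta(\mathbf{K})$ depends on finitely many
points of each $K_i$. Since $\theta'$ is monotone, we may shrink each $K_i$ to a possibly empty
polytope. These polytopes lie in a simplex with at least two vertices, which we identify with
$\dist(O)$. A nonempty $K_i$ is the core of the one-column game $u_i$ that lists its vertices.
An empty one is the core of $u_i=o\wedge o'$ for outcomes $o\neq o'$. Now $z$ lies in
$\core(\theta(\mathbf{u}))$ but not in $\core(\theta'(\mathbf{u}))$. \qed
\end{proof}

Many laws that are sound for values are therefore missing, and we add them as rewriting
rules. A function $\psi:\Real^n\rightarrow\Real$ is \emph{piecewise linear} if $\Real^n$ is
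covered by finitely many closed polyhedra on each of which $\psi$ is affine.

\begin{definition}\label{def:derive}
A pair of terms $(\theta,\theta')$ is a \emph{polyhedral law} if there is a piecewise linear
$\psi$ with $\val(M_\theta,k)\leq\psi(k)\leq\val(M_{\theta'},k)$ for all $k\in\Real^n$. Let
$\lesssim$ be the least preorder on the games over $O$ such that
\begin{itemize}
\item $u\lesssim v$ whenever $u\simone v$ or $u\simtwo v$;
\item $\theta(\mathbf{u})\lesssim\theta'(\mathbf{u})$ for all polyhedral laws $(\theta,\theta')$
and all games $\mathbf{u}$;
\item $M[u_1,\dots,u_n]\lesssim M[v_1,\dots,v_n]$ whenever $u_i\lesssim v_i$ for all $i$.
\end{itemize}
\end{definition}

A law that is sound for values is polyhedral as soon as \emph{one} of its sides is built with
$\vee$, $\wedge$ and $\oplus_p$, since the value of that side can serve as $\psi$. Examples are
the distributive laws and the replacement of matching pennies by a fair coin.
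By~(\ref{eq:val-comp}), $u\lesssim v$ implies $\val(u,k)\leq\val(v,k)$ for all $k$.

\begin{definition}\label{def:chain}
A \emph{chain} from $s_0$ to $s_m$ is a finite sequence of PGSs
$\G_i=\word{S_i,\Lab_i,\delta_i}$ with states $s_i\in S_i$, for $0\leq i\leq m$, in which each step
from $i-1$ to $i$ is one of the following:
\begin{itemize}
\item a \emph{\pone-step}, with cost $d_\pone(s_{i-1},s_i)$;
\item a \emph{\ptwo-step}, with cost $d_\ptwo(s_{i-1},s_i)$;
\item a \emph{rewriting step}, with cost $0$. Here the two structures have the same states and
labels, $s_{i-1}=s_i$, and $\delta_{i-1}(s)\lesssim\delta_i(s)$ for every state $s$.
\end{itemize}
The \emph{cost} of the chain is the sum of the costs of its steps.
\end{definition}

In particular, any sequence of PA-\pone-simulations, reversed PA-\ptwo-simulations and
rewritings is a chain of cost $0$. Chains are sound: each step costs at least the a priori
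distance between its ends, so by the triangle inequality the cost is an upper bound on
$d_g(s_0,s_m)$.

\section{An Invariant for Both Players}
\label{sec:invariant}

We now evaluate games on richer payoffs. A \emph{guarded payoff} is a triple of reals $(l,r,g)$
with $l\leq r$. It stands for an amount between $l$ and $r$, together with a tie-breaker $g$ that
matters only if $l=r$. Guarded payoffs are preordered by
\[(l,r,g)\leq(l',r',g')\quad\text{iff}\quad l\leq l',\ \ r\leq r',\ \text{ and }\ (l=r'\Rightarrow g\leq g').\]
This is transitive, because an equality between the two outermost bounds forces all bounds
between them to be equal. A \emph{guarded valuation} $\kappa=(k^-,k^+,h)$ assigns a guarded
payoff $(k^-(o),k^+(o),h(o))$ to every outcome~$o$.

\begin{definition}
Let $X$ be the set of mixed actions of \pone\ in $u$ that are optimal for $k^-$, and let $Y$ be
the set of mixed actions of \ptwo\ that are optimal for $k^+$. The \emph{guarded value} of $u$ is
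$\gv{u}\kappa=(\val(u,k^-),\val(u,k^+),g)$, where
\[g=\max_{\pi\in X}\min_{\sigma\in Y}u_h(\pi,\sigma)=\min_{\sigma\in Y}\max_{\pi\in X}u_h(\pi,\sigma)\]
if $\val(u,k^-)=\val(u,k^+)$, and $g=0$ otherwise.
\end{definition}

The two expressions for $g$ agree because $X$ and $Y$ are nonempty polytopes. Intuitively, each
player first guards against the less favourable bound, and they then compete for the
tie-breaker. The definition is symmetric under exchanging the players and replacing $\kappa$ by
$(-k^+,-k^-,-h)$.

The number $g$ refers to the mixed actions of both players. The next lemma shows that the
guarantees of either player suffice to determine it. All asymptotic notation refers to
$\beta\rightarrow0^+$.

\begin{lemma}\label{lem:one-sided}
Let $\gv{u}\kappa=(\nu,\nu,g)$ and $z\in\Real$.
\begin{enumerate}
\item We have $z\leq g$ iff there are mixed actions $(\pi_\beta)_{\beta>0}$ with
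\[\underline{u}_{k^-}(\pi_\beta)\geq\nu-o(1)\quad\text{and}\quad
\underline{u}_{k^++\beta h}(\pi_\beta)\geq\nu+\beta z-o(\beta).\]
\item We have $z\geq g$ iff there are mixed actions $(\sigma_\beta)_{\beta>0}$ with
\[\overline{u}_{k^+}(\sigma_\beta)\leq\nu+o(1)\quad\text{and}\quad
\overline{u}_{k^-+\beta h}(\sigma_\beta)\leq\nu+\beta z+o(\beta).\]
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first part. After subtracting $\nu$ from $k^-$ and $k^+$ we
may assume $\nu=0$.

($\Leftarrow$) Let $\pi$ be an accumulation point of $\pi_\beta$ as $\beta\rightarrow0^+$. The first
inequality gives $\pi\in X$. For $\sigma\in Y$ we have $u_{k^+}(\pi_\beta,\sigma)\leq0$, so the
second inequality gives $u_h(\pi_\beta,\sigma)\geq z-o(1)$. Hence $u_h(\pi,\sigma)\geq z$ for all
$\sigma\in Y$, and $g\geq z$.

($\Rightarrow$) Let $\pi\in X$ attain $g$. Then $g$ is the minimum of $u_h(\pi,\sigma)$ over
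$\sigma\in\dist(B)$, subject to the linear constraints $u_{k^+}(a,\sigma)\leq0$ for $a\in A$.
Linear programming duality gives multipliers $\xi\in\Real^A$, $\xi\geq0$, such that
\[u_h(\pi,\sigma)+u_{k^+}(\xi,\sigma)\geq g\qquad\text{for all }\sigma\in\dist(B),\]
where $u$ is extended linearly to $\xi$. Also $u_{k^+}(\pi,\sigma)\geq u_{k^-}(\pi,\sigma)\geq0$ for
all $\sigma$. Therefore, uniformly in $\sigma$,
\[u_{k^++\beta h}(\pi+\beta\xi,\sigma)\geq\beta g+\beta^2u_h(\xi,\sigma)\geq\beta g-O(\beta^2).\]
Let $\pi_\beta=(\pi+\beta\xi)/(1+\beta\sum_a\xi_a)$. The normalisation changes this lower bound by
$O(\beta^2)$, which gives the second inequality. The first holds because $\pi_\beta$ tends to
$\pi\in X$. \qed
\end{proof}

It follows that the guarded value is monotone along the simulations of both players. We state
this in a form that also covers approximate simulations.

\begin{lemma}\label{lem:transfer}
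Let $u$ and $v$ be games, possibly over different sets, with guarded valuations
$\kappa=(k^-,k^+,h)$ and $\kappa'=(j^-,j^+,h')$. For some $\beta_0>0$, let $C$ consist of the pairs
$(k^-+\beta h,\,j^-+\beta h')$ and $(k^++\beta h,\,j^++\beta h')$ with $0\leq\beta\leq\beta_0$.
Then $\gv{u}\kappa\leq\gv{v}\kappa'$ under either of the following conditions:
\begin{enumerate}
\item for every $\pi$ there is $\pi'$ with $\underline{u}_k(\pi)\leq\underline{v}_j(\pi')$ for all
$(k,j)\in C$;
\item for every $\sigma'$ there is $\sigma$ with $\overline{u}_k(\sigma)\leq\overline{v}_j(\sigma')$
for all $(k,j)\in C$.
\end{enumerate}
In particular, if $u\simone v$ or $u\simtwo v$, then $\gv{u}\kappa\leq\gv{v}\kappa$ for every $\kappa$.
\end{lemma}
\begin{proof}
Either condition gives $\val(u,k^-)\leq\val(v,j^-)$ and $\val(u,k^+)\leq\val(v,j^+)$. Suppose that
$\val(u,k^-)=\val(v,j^+)$. Then $\gv{u}\kappa=(\nu,\nu,g)$ and $\gv{v}\kappa'=(\nu,\nu,g')$ for a common
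$\nu$. Under the first condition, take the family $\pi_\beta$ of Lemma~\ref{lem:one-sided}(1) for $u$
and $z=g$. The matching family $\pi'_\beta$ satisfies the same two inequalities in $v$, so
$g\leq g'$. Under the second condition, take the family $\sigma'_\beta$ of
Lemma~\ref{lem:one-sided}(2) for $v$ and $z=g'$. The matching family $\sigma_\beta$ in $u$ shows that
$g'\geq g$. \qed
\end{proof}

The next two lemmas deal with contexts. Both use the following observation.
\begin{equation}\label{eq:support}
\text{If $k\leq j$ and $u_k(\pi,\sigma)\geq u_j(\pi,\sigma)$, then $k=j$ on the support of $u(\pi,\sigma)$.}
\end{equation}

\begin{lemma}\label{lem:monotone}
If $\kappa(o)\leq\kappa'(o)$ for every outcome $o$, then $\gv{u}\kappa\leq\gv{u}\kappa'$.
\end{lemma}
\begin{proof}
Write $\kappa'=(j^-,j^+,h')$, and let $X',Y',g'$ refer to $\kappa'$. Values are monotone, so only the
case $\val(u,k^-)=\val(u,j^+)=\nu$ needs an argument. In this case all four values equal $\nu$, and
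hence $X\subseteq X'$ and $Y'\subseteq Y$. Let $\pi\in X$ attain $g$ and let $\sigma\in Y'$ attain $g'$.
We have $u_{k^-}(\pi,\sigma)\geq\nu\geq u_{j^+}(\pi,\sigma)$. By~(\ref{eq:support}), $k^-=j^+$ on the
support of $u(\pi,\sigma)$, and so $h\leq h'$ there. Thus
$g\leq u_h(\pi,\sigma)\leq u_{h'}(\pi,\sigma)\leq g'$. \qed
\end{proof}

\begin{lemma}\label{lem:compose}
Given $\mathbf{u}=(u_1,\dots,u_n)$, let $\gv{\mathbf{u}}\kappa$ be the guarded valuation
$i\mapsto\gv{u_i}\kappa$. Then $\gv{M[\mathbf{u}]}\kappa=\gv{M}(\gv{\mathbf{u}}\kappa)$ for every
operator $M$, and $\gv{\theta(\mathbf{u})}\kappa=\gv{M_\theta}(\gv{\mathbf{u}}\kappa)$ for every term $\theta$.
\end{lemma}
\begin{proof}
The second claim follows from the first by induction on $\theta$. Let $w=M[\mathbf{u}]$ and
$\gv{u_i}\kappa=(l_i,r_i,g_i)$. By~(\ref{eq:val-comp}), the first two components of $\gv{w}\kappa$ are
$\val(M,l)$ and $\val(M,r)$, as required. Suppose that both equal $\nu$, and let
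$\gv{M}(l,r,g)=(\nu,\nu,z)$. We show that the third component of $\gv{w}\kappa$ is at least $z$. The
converse inequality is symmetric.

Let $\pi$ be optimal for $l$ in $M$ and attain $z$. Let $\pi_i$ be optimal for $k^-$ in $u_i$, and let
it attain $g_i$ if $l_i=r_i$. The product $\pi^*$ of $\pi,\pi_1,\dots,\pi_n$ is optimal for $k^-$ in $w$.
Let $\tau$ be any mixed action of \ptwo\ that is optimal for $k^+$ in $w$. We must show
$w_h(\pi^*,\tau)\geq z$.

Let $\sigma$ be the marginal of $\tau$ on the actions of $M$. By playing $a$ in $M$ and optimally for
$k^+$ in every $u_i$, player \pone\ obtains at least $M_r(a,\sigma)$ against $\tau$. So
$M_r(a,\sigma)\leq\nu$ for all $a$, and $\sigma$ is optimal for $r$. Put $\mu=M(\pi,\sigma)$, and from now on
let $i$ range over the support of $\mu$. By~(\ref{eq:support}) we have $l_i=r_i$, and
$\sum_i\mu_ir_i=\nu$.

Let $\sigma_i$ be the distribution of the action of \ptwo\ in $u_i$, conditioned on $M$ yielding $i$
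under $\pi$ and $\tau$. Against $\tau$, the product of $\pi$ with any mixed actions $\rho_1,\dots,\rho_n$
yields the distribution $\sum_i\mu_i\,u_i(\rho_i,\sigma_i)$. Each $\sigma_i$ is optimal for $k^+$ in $u_i$,
since otherwise best replies $\rho_i$ would obtain more than $\sum_i\mu_ir_i=\nu$ against $\tau$.
Consequently
\[w_h(\pi^*,\tau)=\sum_i\mu_i\,(u_i)_h(\pi_i,\sigma_i)\geq\sum_i\mu_ig_i=M_g(\pi,\sigma)\geq z.\]
\qed
\end{proof}

\begin{example}\label{ex:distrib}
Give outcomes $\oa$, $\ob$ and $\oc$ the guarded payoffs $(0,0,0)$, $(0,0,-1)$ and $(-1,1,0)$. The
guarded values of $\ob\vee\oc$, $\oa\wedge\ob$ and $\oa\wedge\oc$ are $(0,1,0)$, $(0,0,-1)$ and $(-1,0,0)$.
By Lemma~\ref{lem:compose},
\[\gv{\oa\wedge(\ob\vee\oc)}\kappa=(0,0,0),\qquad\gv{(\oa\wedge\ob)\vee(\oa\wedge\oc)}\kappa=(0,0,-1).\]
By Lemma~\ref{lem:transfer}, no sequence of steps $\simone$ and $\simtwo$ leads from the first game to
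the second. So the polyhedral laws do add power in Definition~\ref{def:derive}.\footnote{Every
\emph{deterministic} action of \pone\ in the first game is matched in the second. Hence it is not
enough to test deterministic actions on the simulated side, contrary to Lemma~8 in the arXiv version
of~\cite{ZP12}. We use only the definitions of that paper.}
\end{example}

The example shows that a fixed guarded valuation need not respect the polyhedral laws. The reason
is that the interval of $\oc$ crosses a boundary between linear pieces. We avoid this by moving both
bounds along a curve, which eventually stops crossing any given boundary.

\begin{lemma}\label{lem:curve}
Let $\gamma\mapsto k^\gamma\in\Real^O$ be a semialgebraic function of $\gamma>0$ that is non-increasing in
each coordinate. Let $h\in\Real^O$ and $\kappa^\gamma=(k^{2\gamma},k^\gamma,h)$. If $u\lesssim v$, then
$\gv{u}\kappa^\gamma\leq\gv{v}\kappa^\gamma$ for all sufficiently small $\gamma>0$.
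\end{lemma}
\begin{proof}
The conclusion defines a preorder on games. It contains $\simone$ and $\simtwo$ by
Lemma~\ref{lem:transfer}, and operators preserve it by Lemmas~\ref{lem:monotone}
and~\ref{lem:compose}. It remains to treat an instance $(\theta(\mathbf{u}),\theta'(\mathbf{u}))$ of a
polyhedral law with separating function $\psi$. Write $M=M_\theta$ and $N=M_{\theta'}$.

Let $\varphi(\gamma)=(\val(u_i,k^\gamma))_i$. This function is semialgebraic by the Tarski--Seidenberg
theorem~\cite{BCR98}. Consider the finitely many affine functions that define the polyhedra of $\psi$.
Each has a constant sign (positive, zero or negative) at $\varphi(\gamma)$ for small $\gamma>0$. Fix
$\gamma$ so small that $l=\varphi(2\gamma)$ and $r=\varphi(\gamma)$ have the same signs, and write
$\gv{\mathbf{u}}\kappa^\gamma=(l,r,g)$. For small $\beta>0$, the points $l+\beta g$ and $r+\beta g$ again have
the same signs, independently of $\beta$. So they lie in a common closed polyhedron of $\psi$, which then
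contains $l$ and $r$ as well. Hence
\begin{equation}\label{eq:increment}
\psi(l+\beta g)-\psi(l)=\psi(r+\beta g)-\psi(r).
\end{equation}

By Lemma~\ref{lem:compose} we must show $\gv{M}(l,r,g)\leq\gv{N}(l,r,g)$. The law compares the first two
components. Suppose that $\val(M,l)=\val(N,r)=\nu$. Then the two guarded values have the form
$(\nu,\nu,z_M)$ and $(\nu,\nu,z_N)$, and $\psi(l)=\psi(r)=\nu$. The two parts of
Lemma~\ref{lem:one-sided}, together with~(\ref{eq:increment}), give
\begin{align*}
\nu+\beta z_M-o(\beta)&\leq\val(M,r+\beta g)\leq\psi(r+\beta g)\\
&=\psi(l+\beta g)\leq\val(N,l+\beta g)\leq\nu+\beta z_N+o(\beta).
\end{align*}
Therefore $z_M\leq z_N$. \qed
\end{proof}

\section{Incompleteness of Chains}
\label{sec:incomplete}

Our counterexample is the transposition of a $2\times2$ matrix. Let
$T=\left(\begin{smallmatrix}1&2\\3&4\end{smallmatrix}\right)$. If $k\in\Real^4$ is not constant and
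$\max(k_2,k_3)\leq\min(k_1,k_4)$, then
\begin{equation}\label{eq:two-by-two}
\val(T,k)=\frac{k_1k_4-k_2k_3}{k_1+k_4-k_2-k_3}.
\end{equation}
Indeed, the row weights $(k_4-k_3,\,k_1-k_2)$ and the column weights $(k_4-k_2,\,k_1-k_3)$, once
normalised, each yield this amount against every reply. The expression is symmetric in $k_2$ and $k_3$.
To enforce the side condition, let $O=\set{\oa,\ob,\oc,\od}$, take the one-row games
$\hat{\ob}=(\ob\ \,\oa\ \,\od)$ and $\hat{\oc}=(\oc\ \,\oa\ \,\od)$, and define
\[U=T[\oa,\hat{\ob},\hat{\oc},\od],\qquad V=T[\oa,\hat{\oc},\hat{\ob},\od].\]
Both games are deterministic, and player \pone\ has two actions in each. Exchanging the outcomes $\ob$
and $\oc$ exchanges $U$ and $V$. In the rest of the paper we list valuations in the order
$\oa,\ob,\oc,\od$ and put
\[k^\gamma=(0,0,-\gamma,1),\qquad h=(0,-1,0,0),\qquad\kappa^\gamma=(k^{2\gamma},k^\gamma,h).\]

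\begin{lemma}\label{lem:example}
We have $\val(U,k)=\val(V,k)$ for every valuation $k$. For every $\gamma>0$,
\[\gv{U}\kappa^\gamma=\Big(0,0,-\frac{\gamma}{1+\gamma}\Big)\ \not\leq\
\Big(0,0,-\frac{2\gamma}{1+2\gamma}\Big)=\gv{V}\kappa^\gamma.\]
\end{lemma}
\begin{proof}
The values of $\hat{\ob}$ and $\hat{\oc}$ are at most $\min(k(\oa),k(\od))$, so the first claim follows
from~(\ref{eq:val-comp}) and~(\ref{eq:two-by-two}). For the second,
$\gv{\hat{\ob}}\kappa^\gamma=(0,0,-1)=\kappa^\gamma(\ob)$ and
$\gv{\hat{\oc}}\kappa^\gamma=(-2\gamma,-\gamma,0)=\kappa^\gamma(\oc)$. By Lemma~\ref{lem:compose} we may therefore
replace $U$ and $V$ by
\[\begin{pmatrix}\oa&\ob\\\oc&\od\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\oa&\oc\\\ob&\od\end{pmatrix}.\]
Both have value $0$ for $k^{2\gamma}$ and for $k^\gamma$. Let $x$ and $y$ be the probabilities of the second
row and the second column. In the first matrix, $X$ is given by $x=0$ and $Y$ by $y-\gamma(1-y)\leq0$. On
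$X\times Y$ the expectation of $h$ is $-y$, with minimum $-\gamma/(1+\gamma)$. In the second matrix, $Y$ is
given by $y=0$ and $X$ by $x-2\gamma(1-x)\geq0$. The expectation of $h$ is $-x$, with maximum
$-2\gamma/(1+2\gamma)$. \qed
\end{proof}

Intuitively, the probability of $\ob$ is fixed in both games by a threat involving $\oc$ and $\od$. In $U$
this threat is a rare action of player \pone, and in $V$ it is a rare action of player \ptwo. Values do
not see the difference, but the guarded value prices $\oc$ at $-\gamma$ in the first case and at $-2\gamma$
in the second.

\begin{theorem}\label{thm:antichain}
The games $U$ and $V$ have the same value for every valuation, but neither $U\lesssim V$ nor
$V\lesssim U$. More generally, the games $U\oplus_pV$ with $p\in[0,1]$ all have the same values and are
pairwise incomparable under $\lesssim$.
\end{theorem}
\begin{proof}
The values agree by Lemma~\ref{lem:example} and~(\ref{eq:val-comp}). Lemmas~\ref{lem:curve}
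and~\ref{lem:example} exclude $U\lesssim V$. By Lemma~\ref{lem:compose}, $\gv{U\oplus_pV}\kappa^\gamma$ is
$(0,0,g_p)$ with $g_p=-p\frac{\gamma}{1+\gamma}-(1-p)\frac{2\gamma}{1+2\gamma}$, which increases strictly with
$p$. So Lemma~\ref{lem:curve} excludes $U\oplus_pV\lesssim U\oplus_qV$ for $p>q$. The opposite directions
follow by exchanging $\ob$ and $\oc$ in $\kappa^\gamma$. \qed
\end{proof}

We now repeat these games forever. Let $\G$ and $\HH$ be the PGSs with state set $O$, and with the same
four distinct labels, in which every state of $\G$ plays $U$ and every state of $\HH$ plays $V$. The idea
of the following proof is that a cheapest chain between them cannot be improved after one transition.
If its cost is below $1$, it therefore has no slack, and the invariant applies to it.

\begin{theorem}\label{thm:distance}
Each state of $\G$ is game bisimilar to the state of $\HH$ with the same name. However, every chain from
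a state of $\G$ to a state of $\HH$, or in the opposite direction, has cost at least $1$. In particular,
no finite sequence of PA-\pone-simulations, reversed PA-\ptwo-simulations and rewriting steps through
finite PGSs connects them.
\end{theorem}
\begin{proof}
Consider the symmetric function that is $0$ on states with equal labels and $1$ elsewhere. The valuations
that it admits in~(\ref{eq:prior}) depend only on labels, so it is a solution by Lemma~\ref{lem:example}.
This proves bisimilarity.

By the symmetry between $\ob$ and $\oc$, it suffices to refute a chain $\G=\G_0,\dots,\G_m=\HH$ of cost less
than $1$. All its states have the same label, so its two ends have the same name. We keep the structures
and the kinds of the steps, but choose the states anew.

\smallskip\noindent\emph{A cheapest chain.}
Define $d_i$ on $S_{i-1}\times S_i$ as $d_\pone$ for a \pone-step and as $d_\ptwo$ for a \ptwo-step. For a
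rewriting step, let $d_i$ be $0$ on the diagonal and $\infty$ elsewhere. For $o\in O$, let $e_0(o,s)$ be $0$ if
$s=o$ and $1$ otherwise, and let
\[e_i(o,t)=\min_{s\in S_{i-1}}\big(e_{i-1}(o,s)+d_i(s,t)\big)\qquad\text{for }t\in S_i.\]
These numbers are finite. By induction, $e_i(o,t)\geq1$ whenever $o$ and $t$ have different labels. By
assumption $D=\min_oe_m(o,o)$ is less than $1$. Tracing back a minimiser gives states $s_0,\dots,s_m$ whose
partial costs $c_i=\sum_{1\leq j\leq i}d_j(s_{j-1},s_j)$ satisfy $c_0=0$ and $c_m=D$. These states all have the
same label. Write $u_i=\delta_i(s_i)$, so that $u_0=U$ and $u_m=V$.

\smallskip\noindent\emph{Transporting valuations.}
Let $\Lambda=2/(1-D)$. For $k\in[-1,1]^O$ define a valuation $E_ik$ on $S_i$ by
\begin{equation}\label{eq:transport}
(E_ik)(s)=\Lambda c_i+\max_{o\in O}\big(k(o)-\Lambda\,e_i(o,s)\big).
\end{equation}
Then $E_0k=k$, because $\Lambda\geq2$. Also $E_mk\leq k$: the term for $o=s$ contributes at most $k(s)$ since
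$e_m(s,s)\geq D$, and every other term contributes at most $\Lambda D+1-\Lambda=-1$. For a rewriting step we
have $E_i=E_{i-1}$. For the other steps, the definition of $e_i$ gives
\[(E_{i-1}k)(s)-(E_ik)(t)\leq\Lambda\big(d_i(s,t)-d_i(s_{i-1},s_i)\big)\]
for all $s\in S_{i-1}$ and $t\in S_i$. Take expectations under an optimal weight function. It follows that if
$\overline{d_i}(\Delta,\Theta)\leq d_i(s_{i-1},s_i)$, then for every $k$ the expectation of $E_{i-1}k$ under
$\Delta$ is at most that of $E_ik$ under $\Theta$. Equations~(\ref{eq:done}) and~(\ref{eq:dtwo}) now give the
following, where $u=u_{i-1}$ and $v=u_i$.
\begin{itemize}
\item[(a)] In a \pone-step, for every $\pi$ there is $\pi'$ such that
$\underline{u}_{E_{i-1}k}(\pi)\leq\underline{v}_{E_ik}(\pi')$ for all $k\in[-1,1]^O$.
\item[(b)] In a \ptwo-step, for every $\sigma'$ there is $\sigma$ such that
$\overline{u}_{E_{i-1}k}(\sigma)\leq\overline{v}_{E_ik}(\sigma')$ for all $k\in[-1,1]^O$.
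\end{itemize}

\smallskip\noindent\emph{Applying the invariant.}
For $k=k^\gamma$, the terms of the maximum in~(\ref{eq:transport}) are affine in $\gamma$. So there is
$\gamma_0\in(0,1)$ such that, for all $i$ and $s$, the set of maximising outcomes is the same for all
$\gamma\in(0,\gamma_0)$. Put $h_i(s)=-1$ if this set is $\set{\ob}$, and $h_i(s)=0$ otherwise. For each such
$\gamma$ and all sufficiently small $\beta\geq0$,
\begin{equation}\label{eq:linear}
E_i(k^\gamma+\beta h)=E_ik^\gamma+\beta h_i.
\end{equation}
The function $\gamma\mapsto E_ik^\gamma$ is piecewise linear and non-increasing. For $\gamma<\gamma_0/2$ let
$\kappa_i^\gamma=(E_ik^{2\gamma},E_ik^\gamma,h_i)$, and note that $\kappa_0^\gamma=\kappa^\gamma$.

For all sufficiently small $\gamma$, each of the $m$ steps satisfies
$\gv{u_{i-1}}\kappa_{i-1}^\gamma\leq\gv{u_i}\kappa_i^\gamma$. For \pone-steps and \ptwo-steps this is
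Lemma~\ref{lem:transfer}, whose conditions follow from (a), (b) and~(\ref{eq:linear}). For rewriting steps it
is Lemma~\ref{lem:curve}, since $u_{i-1}\lesssim u_i$ and $\kappa_{i-1}^\gamma=\kappa_i^\gamma$. Finally, $E_mk\leq k$
and~(\ref{eq:linear}) allow us to apply Lemma~\ref{lem:transfer} with $u=v=V$ and $\pi'=\pi$, which gives
$\gv{V}\kappa_m^\gamma\leq\gv{V}\kappa^\gamma$. Altogether $\gv{U}\kappa^\gamma\leq\gv{V}\kappa^\gamma$, contradicting
Lemma~\ref{lem:example}. \qed
\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:antichain} fails if the intermediate games may have arbitrary infinite action sets, with
finitely supported mixed actions. Suppose that $\val(u,k)\leq\val(v,k)$ for all $k$. For every mixed action
$\pi$ of \pone\ in $u$ and $\sigma'$ of \ptwo\ in $v$, the polytopes $u(\pi)$ and
$\set{v(\pi',\sigma')\mid\pi'\text{ a mixed action}}$ intersect, since a separating valuation would contradict
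the assumption. Let $w$ be the game whose actions are these $\pi$ and $\sigma'$, and whose entries are points
of the intersections. Then $u\simone w\simtwo v$. This is the usual way of realising consistent powers of two
players by a game in game logic (cf.~\cite{BBE17}). Our results show that for $U$ and $V$ no finite game, and
no finite sequence of finite games, can take the place of $w$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the choice operators satisfy only the lattice laws modulo PA-simulation. We have also
shown that game simulation on finite structures is not recovered by combining the PA-simulations of both
players with all polyhedral laws, and that in the undiscounted setting the remaining gap can be maximal.
The obstruction is information about who controls a rare outcome, which PA-simulation retains and which no
formula of $q\mu$ can express. Two questions remain open: whether the existence of a chain of cost $0$ is
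decidable, and whether finitely many further laws, such as the transposition of $U$ into $V$, would make
chains complete.

\begin{thebibliography}{10}

\bibitem{AHKV98}
R.~Alur, T.~A. Henzinger, O.~Kupferman, and M.~Y. Vardi.
\newblock Alternating refinement relations.
\newblock In {\em Proc.\ CONCUR}, LNCS 1466, pages 163--178. Springer, 1998.

\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{CdAMR10}
K.~Chatterjee, L.~de~Alfaro, R.~Majumdar, and V.~Raman.
\newblock Algorithms for game metrics (full version).
\newblock {\em Logical Methods in Computer Science}, 6(3:13):1--27, 2010.

\bibitem{dAMRS08}
L.~de~Alfaro, R.~Majumdar, V.~Raman, and M.~Stoelinga.
\newblock Game refinement relations and metrics.
\newblock {\em Logical Methods in Computer Science}, 4(3:7):1--28, 2008.

\bibitem{Gor03}
V.~Goranko.
\newblock The basic algebra of game equivalences.
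\newblock {\em Studia Logica}, 75(2):221--238, 2003.

\bibitem{Mil56}
H.~D. Mills.
\newblock Marginal values of matrix games and linear programs.
\newblock In {\em Linear Inequalities and Related Systems}, pages 183--193. Princeton University Press, 1956.

\bibitem{SL95}
R.~Segala and N.~A. Lynch.
\newblock Probabilistic simulations for probabilistic processes.
\newblock {\em Nordic Journal of Computing}, 2(2):250--273, 1995.

\bibitem{BBE17}
J.~van Benthem, N.~Bezhanishvili, and S.~Enqvist.
\newblock A new game equivalence and its modal logic.
\newblock In {\em Proc.\ TARK}, 2017. arXiv:1707.08737.

\bibitem{Ven03}
Y.~Venema.
\newblock Representation of game algebras.
\newblock {\em Studia Logica}, 75(2):239--256, 2003.

\bibitem{WS04}
F.~Wehrung and M.~V. Semenova.
\newblock Sublattices of lattices of convex subsets of vector spaces.
\newblock {\em Algebra and Logic}, 43(3):145--161, 2004.

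\bibitem{ZP10}
C.~Zhang and J.~Pang.
\newblock On probabilistic alternating simulations.
\newblock In {\em Proc.\ IFIP TCS}, AICT 323, pages 71--85, 2010.

\bibitem{ZP12}
C.~Zhang and J.~Pang.
\newblock An algorithm for probabilistic alternating simulation.
\newblock In {\em Proc.\ SOFSEM}, LNCS 7147. Springer, 2012. arXiv:1106.1978.

\bibitem{ZP19}
C.~Zhang and J.~Pang.
\newblock Characterising probabilistic alternating simulation for concurrent games.
\newblock arXiv:1907.03928, 2019.

\end{thebibliography}

\end{document}
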